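# Lipschitz Bandits with Unreliable Batched Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lipschitz bandits in which rewards are reported in batches and some of the reports are entirely false. With reliable reports, the optimal regret $\widetilde O(T^{\frac{z+1}{z+2}})$ for zooming dimension $z$ takes $\Theta(\log\log T)$ batches. We give an algorithm that refines its partition on the word of one report but enlarges its batches only on the word of many, and we prove matching lower bounds. With at most $k$ false reports, we find the minimax regret exponent for every number of batches. In ambient dimension $d$, the optimal rate takes $(1+o(1))\log\log T/\log(1/\lambda)$ batches, where $(d+2)\lambda^{k+1}=(d-z)\lambda^k+1$; a static grid replaces $k$ by $2k$. If at every moment at most a fraction $p<1/2$ of the reports so far are false, it takes $\Theta((\log T/\log\log T)^\gamma)$ batches, with $\gamma=\log_{z+2}\frac1{1-p}$ for adaptive grids and $\gamma=\log_{z+2}\frac1{1-2p}$ for static grids. If reports fail independently, it takes $\Theta(\log T)$ batches, and we find the leading constant.

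## 1 Introduction

Many experiments return their data in a few large deliveries, as when a laboratory assays a whole cohort at once. For Lipschitz rewards on $[0,1]^d$, Feng, Huang and Wang [5] showed that very few deliveries are needed. Their algorithm, Batched Lipschitz Narrowing (BLiN), run with their ACE sequence of edge lengths, attains the optimal regret rate with $O(\log\log T)$ batches, and this order cannot be improved.

This economy makes each delivery a single point of failure. One mislabelled cohort can falsify $T^{1-o(1)}$ observations, and BLiN may then discard the optimum for good. We ask how many batches are needed when some reports are false and the player does not know which.

Against $k$ false reports, one can repeat every batch $2k+1$ times and take medians. This turns out to be wasteful. A report tells BLiN both where to look next and how much longer the next batch can safely be, and only the second message has to be verified before it is used. Our algorithm, *Voting BLiN*, separates the two. Together with the lower bounds, it shows the following.

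- The costs of dimension and of false reports add. The coefficient of $\log\log T$ is of order $\frac{d}{z+1}+\frac{k+1}{\log(z+2)}$, whereas repetition multiplies the cost of dimension by $2k+1$.
- A constant fraction of false reports, however small, raises the number of batches to a power of $\log T$. The power does not depend on $d$.
- Adaptive grids beat static ones. Under a constant fraction of false reports, the two need different powers of $\log T$.

Table 1 lists the answers. We write
$$L_T=\frac{\log T}{\log\log T},\qquad I_p=\frac12\log\frac1{4p(1-p)},\qquad \omega_k=\frac1{\log(1/\lambda_k)},$$
where $\lambda_k$ is the unique root in $(0,1)$ of
$$(d+2)\lambda^{k+1}=(d-z)\lambda^k+1.\tag{1}$$

**Table 1.** Number of batches needed for regret $\widetilde O(T^{\frac{z+1}{z+2}})$.

| false reports | adaptive grid | static grid |
|---|---|---|
| at most $k$ | $\omega_k\log L_T+O(1)$ | $\omega_{2k}\log L_T+O(1)$ |
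| fraction $p$ of each prefix | $\Theta\big(L_T^{\log_{z+2}\frac1{1-p}}\big)$ | $\Theta\big(L_T^{\log_{z+2}\frac1{1-2p}}\big)$ |
| independent, probability $p$ | $(1+o(1))\frac{\log T}{(z+2)I_p}$ | the same |

### 1.1 Settings & Preliminaries

The arm set is $([0,1]^d,\|\cdot\|_\infty)$, the horizon is $T\ge3$, and the expected reward $\mu$ is $1$-Lipschitz. Pulling $x_t$ yields $\mu(x_t)+\epsilon_t$, where the $\epsilon_t$ are independent standard Gaussians. Fix a maximizer $x^*$ and write $\mu^*=\mu(x^*)$ and $\Delta_x=\mu^*-\mu(x)$. The regret is $R(T)=\sum_{t\le T}\Delta_{x_t}$.

Let $S(r)=\{x:\Delta_x\le r\}$. Following [5], the zooming number $N_r$ is the largest number of disjoint open cubes of edge $r$ inside $S(16r)$. Fix a real number $z\in[0,d]$, called $d_z$ in [5], and a constant $C_z\ge1$. Let $\mathcal F$ be the class of $1$-Lipschitz functions with $N_r\le C_zr^{-z}$ for all $0<r\le1$. The player knows $T,d,z,C_z$. All lower bounds assume $C_z\ge C_0(d,z)$, the constant of Lemma 5.

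Constants hidden by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d,z,C_z,p$. In Table 1 and Corollary 1 they may also depend on $k$ and on the exponent $A$ introduced there. We put
$$\rho(u)=\frac{z+1}{z+2-u},\qquad \rho_0=\rho(0),\qquad \theta=\frac1{z+2},\qquad \kappa=\frac{d-z}{d+2}.$$

### 1.2 False reports and our results

The batches end at times $0=t_0\le t_1\le\dots\le t_B=T$. The player chooses the length and the arms of batch $m$ from a random seed and the first $m-1$ reports. The grid is *static* if the $t_m$ do not depend on the reports; an *adaptive* grid is unrestricted.

The $m$-th *report* contains one number for each pull of batch $m$. It is *true* if these numbers are the rewards, and *false* otherwise. False reports are written by an adversary who knows $\mu$, the policy, and everything that happened up to time $t_m$. We consider three restrictions, each known to the player. Throughout, $0<p<1/2$.

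- **Model K.** At most $k$ reports are false.
- **Model F.** For every $m$, at most $pm$ of the first $m$ reports are false.
- **Model I.** Each report is *exposed* with probability $p$, independently of the other exposures, the noise and the seed. Only exposed reports may be false.

Let $\mathcal R(T,B)$ be the minimax value of $\mathbb E R(T)$, where the maximum is over $\mu\in\mathcal F$ and over adversaries.

**Theorem 1.** *In Model K, let $k'=k$ for adaptive grids and $k'=2k$ for static grids. Define $u_i=1$ for $i\le0$ and*
$$(d+2)u_i=(d-z)u_{i-1}+u_{i-k'-1}\qquad(i\ge1).$$
*Then for all $T$, $B$ and $k$,*
$$B^{-5}\,T^{\rho(u_{B-2k-1})}\lesssim\mathcal R(T,B)\lesssim B^3\,T^{\rho(u_{B-2k-1})}\log T.$$

For example, take $d=2$ and $z=0$, as in the experiment of [5]. With six batches and one false report, the minimax regret is $\widetilde\Theta(T^{2/3})$ on adaptive grids and $\widetilde\Theta(T^{16/23})$ on static grids.

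**Theorem 2.** *In Model F, let $\gamma=\log_{z+2}\frac1{1-p}$ for adaptive grids and $\gamma=\log_{z+2}\frac1{1-2p}$ for static grids. There are constants $c,c'>0$ such that for all $T$ and $B$,*
$$B^{-5}\,T^{\rho_0+cB^{-1/\gamma}}\lesssim\mathcal R(T,B)\lesssim B^3\,T^{\rho_0+c'B^{-1/\gamma}}\log T.$$

**Theorem 3.** *In Model I, $\mathcal R(T,B)\gtrsim Te^{-I_pB}/B$, even for adaptive grids. A static grid with at most $\frac{\log T}{(z+2)I_p}+O((\log\log T)^2)$ batches achieves expected regret $O(T^{\rho_0}\log^5T)$.*

**Corollary 1.** *Fix a sufficiently large constant $A$. As $T\to\infty$, the least $B$ with $\mathcal R(T,B)\le T^{\rho_0}(\log T)^A$ is given by Table 1. Moreover,*
$$\max\Big\{\frac{d-z}{z+1},\ \frac{k+1}{\log(z+2)}\Big\}\le\omega_k\le\frac{d+1}{z+1}+\frac{k+1}{\log(z+2)}.\tag{2}$$

The proof of the corollary is in Appendix B. Equation (1) links the two constants of [5]. Their upper bound has the coefficient $1/\log\frac{d+2}{d+1-z}$, which is $\omega_0$. Their lower bound has the coefficient $1/\log(z+2)$, which is $\lim_k\omega_k/k$, the long-run price per false report.

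### 1.3 Related Works

Regret bounds in terms of the zooming dimension are due to Kleinberg, Slivkins and Upfal [9] and Bubeck et al. [3]. Perchet et al. [13] and Gao et al. [6] found the batch complexity of finite-armed bandits. The closest work to ours is [5]. We take from it the elimination step and the idea of choosing edge lengths that equalize regret across batches. For $k=0$, our upper bound is essentially theirs. Later work treats nondegenerate rewards [10], an unknown zooming dimension [4] and bounded memory [12]. All of these papers assume true reports.

Bandits with corrupted rewards [11] have been studied with Lipschitz rewards [8], and with finitely many arms and batches [7]. Those regret bounds grow with the total amount of corruption, which one late batch can make nearly linear in $T$. Qiao and Valiant [14] allow whole batches to be false in a non-interactive estimation problem. We know of no earlier bounds on batch complexity under false reports.

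Models K and F come from searching with lies [15, 2, 17]. So does the tie in which $k$ answers contradict $k$ others, which we use in Section 4. Proceeding on unverified information while checking it is a familiar idea in interactive coding [16]. Our setting differs in that regret cannot be undone. As a result, the mere possibility of one lie changes the leading term, whereas in binary search it affects only lower-order terms [15].

Our hard instances adapt the nested bumps of [9]. The induction over batches is in the spirit of [1, 6].

Section 2 presents the algorithm, Section 3 proves the upper bounds, and Section 4 proves the lower bounds.

## 2 Algorithm

Suppose the near-optimal arms have been located at scale $s'$, but verified only at a coarser scale $s''$. Refining to scale $s$ takes about $(s')^{d-z}s^{-d-2}$ pulls, and each may cost $s''$. The following sequence makes this product the same at every step.

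**Definition 1.** A *delay function* is a nondecreasing map $a:\{1,2,\dots\}\to\{0,1,\dots\}$ with $a(i)<i$. It defines a sequence by
$$u_0=1,\qquad (d+2)u_i=(d-z)u_{i-1}+u_{a(i)}.$$
Given a number of levels $n\ge0$, put $\Lambda=T^{\rho(u_n)}$. The *delayed ACE sequence* is $s_i=\Lambda^{-(1-u_i)/(z+1)}$ for $0\le i\le n$.

Comparing exponents gives
$$s_{i-1}^{\,d-z}\,s_{a(i)}=\Lambda\,s_i^{\,d+2},\qquad Ts_n=\Lambda.\tag{3}$$
The choice $a(i)=i-1$ gives the recursion behind the ACE sequence. The next lemma is proved in Appendix A.

**Lemma 1.**

*(a) The sequence $(u_i)$ is positive and nonincreasing, and $u_i\ge\theta u_{a(i)}$.*

*(b) If $a(m+1)\ge h$, then $u_{m+j}\le(\theta+\kappa^j)u_h$ for all $j\ge1$.*

*(c) If $a(i)=(i-k-1)_+$, then $\lambda_k^{i+k}\le u_i\le\lambda_k^i$.*

*(d) If $|a(i)-\alpha i|\le3$ for all $i$ and a fixed $\alpha\in(0,1)$, then $u_i\asymp(i+1)^{-\log(z+2)/\log(1/\alpha)}$.*

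Let $r_i$ be the power of two in $[s_i,2s_i)$. The *cubes of level $i$* are the closed dyadic cubes of edge $r_i$. Cubes of different levels are distinct objects, even if their edges agree, and they form a tree under inclusion. To *play* a cube $C$ of level $i$ is to pull its center $\lceil32\log T/r_i^2\rceil$ times. We write $\widehat\mu(C)$ for the average of the corresponding numbers in the current report.

The rules below act on the descendants of a *root family* $\mathcal W$, a set of cubes of one level $h$. In this section $\mathcal W=\{[0,1]^d\}$ and $h=0$. Cubes accumulate *votes* and may become *confirmed*. Roots count as voted for and confirmed.

**Play Rule.** A cube of level $i\le n$ is *eligible* if its parent has at least one vote and its ancestor of level $a(i)$ is confirmed. A batch plays all eligible cubes of all levels.

**Voting Rule.** Each report is used to rerun BLiN from the roots, on that report alone. Put $\mathcal A_h=\mathcal W$, and do the following for $i=h+1,h+2,\dots$

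1. If some child of a cube in $\mathcal A_{i-1}$ was not played in this batch, stop.
2. Let $\widehat\mu_i^{\max}$ be the largest value of $\widehat\mu$ among these children. Let $\mathcal A_i$ be the set of these children with $\widehat\mu\ge\widehat\mu_i^{\max}-2r_i$.
3. Let $\mathcal V_i$ be the set of all level-$i$ cubes played in this batch with $\widehat\mu\ge\widehat\mu_i^{\max}-6r_i$. If $|\mathcal V_i|>C_zr_i^{-z}$, stop.
4. The report has now *reached level $i$*. It gives one vote to each cube in $\mathcal V_i$, and the cubes in $\mathcal A_i$ are its *survivors*.

Let $f(m)=k$ in Model K and $f(m)=pm$ in Model F. Put $n=\lfloor B-1-2f(B-1)\rfloor_+$ and
$$H=33\cdot2^{d+1}C_zB\Lambda\log T.$$
The *adaptive version*, for Model K, uses $a(i)=(i-k-1)_+$. The *static version*, for Model K or F, uses $a(i)=\lfloor i-1-2f(i-1)\rfloor_+$.

> **Algorithm 1: Voting BLiN**
>
> For $m=1,\dots,B-1$:
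> 1. Play all eligible cubes.
> 2. In the static version, fill the batch up to length $\lceil BH/r_{a(m)}\rceil$ with an arm from a confirmed cube of level $a(m)$.
> 3. Apply the Voting Rule to the report.
> 4. Permanently confirm every cube that has more than $f(m)$ votes.
>
> **Cleanup:** spend the remaining pulls in a confirmed cube of level $n$.

If a required confirmed cube does not exist, any arm is used. All our algorithms stop when the $T$ pulls run out; this only removes terms from the regret bounds below.

**Theorem 4.** *For every $\mu\in\mathcal F$ and every adversary, both versions of Algorithm 1 satisfy $R(T)\le24B^2H+16\Lambda$ with probability at least $1-2T^{-3}$.*

Since $R(T)\le T$ always, this gives the upper bound of Theorem 1. With Lemma 1(d), it also gives the upper bound of Theorem 2 for static grids.

## 3 Regret Analysis

### 3.1 Analysis of Algorithm 1

Let $\mathcal E$ be the event that, whenever a cube $C$ of level $i$ is played, its actual average reward is within $r_i$ of $\mu(x)$ for every $x\in C$. There are at most $T$ plays, and each is chosen before its noise is drawn. The average noise of a play exceeds $r_i/2$ in absolute value with conditional probability at most $2T^{-4}$. Every point of $C$ is within $r_i/2$ of the center. Hence $\mathbb P(\mathcal E)\ge1-2T^{-3}$.

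A root family of level $h$ is *valid* if it covers $x^*$ and its cubes lie in $S(8r_h)$. The family $\{[0,1]^d\}$ is valid. A cube is *good* if it is a root, or if it is a level-$i$ descendant of a root and meets $S(4r_i)$. The parent of a good cube other than a root is good.

**Lemma 2.** *Assume $\mathcal E$, and let the root family be valid and of level $h$.*

*(a) Suppose a true report reaches level $i$. Its level-$i$ survivors lie in $S(4r_i)$, and they include every level-$i$ descendant of a root that contains $x^*$. The level-$i$ cubes it votes for lie in $S(8r_i)$.*

*(b) Suppose a batch plays all children of all good cubes of levels $h,\dots,j-1$, and its report is true. Then the report reaches level $j$ and votes for all good cubes of levels $h+1,\dots,j$.*

*(c) Suppose $a(i)=h$ for $h<i\le h+D$. Then every true report from the $D$-th onward reaches level $h+D$ and votes for all good cubes of that level.*

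*Proof.* Consider step $i$ of the Voting Rule for a true report that does not stop in item 1. By induction, the children examined include all level-$i$ descendants of roots that contain $x^*$, and there is at least one. These have $\widehat\mu\ge\mu^*-r_i$, while every played cube of level $i$ has $\widehat\mu\le\mu^*+r_i$. So they belong to $\mathcal A_i$, and $|\widehat\mu_i^{\max}-\mu^*|\le r_i$.

It follows that the cubes of $\mathcal A_i$ lie in $S(4r_i)$, and those of $\mathcal V_i$ lie in $S(8r_i)$. This proves (a). It also shows $|\mathcal V_i|\le N_{r_i}$, so a true report never stops in item 3.

In (b), the cubes of $\mathcal A_{i-1}$ are good, so the rule does not stop in item 1 for $i\le j$. A good cube of level $i$ is played, because its parent is good. It has $\widehat\mu\ge\mu^*-5r_i\ge\widehat\mu_i^{\max}-6r_i$, and so receives a vote.

In (c), every child of a cube with a vote is eligible. By (b) and induction, the $j$-th true report reaches level $h+\min\{j,D\}$ and votes for all good cubes up to that level. ∎

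The next lemma shows that false reports cannot make a batch much longer.

**Lemma 3.** *Whatever the reports, the eligible cubes of level $i$ take at most $H/r_{a(i)}$ pulls in any one batch.*

*Proof.* Each report votes for at most $C_zr_{i-1}^{-z}$ cubes of level $i-1$. So there are at most $BC_zr_{i-1}^{-z}$ possible parents. By (3), the number of pulls is at most
$$BC_zr_{i-1}^{-z}\Big(\frac{r_{i-1}}{r_i}\Big)^d\frac{33\log T}{r_i^2}\le33\cdot2^dC_zB\log T\cdot\frac{\Lambda}{s_{a(i)}}\le\frac H{r_{a(i)}}.\qquad∎$$

Only played cubes receive votes, so batch $m$ involves only levels $i\le m$. Hence the eligible cubes always fit into the batch lengths of the static version.

We now show that every true report advances by one level.

**Lemma 4.** *Under $\mathcal E$, the $j$-th true report in Algorithm 1 votes for all good cubes of levels $1,\dots,\min\{j,n\}$. After $m$ reports, all good cubes of level at most $\min\{m-2f(m),n\}$ are confirmed.*

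*Proof.* We use induction on $j$. Let the $j$-th true report be report $m$. Before batch $m$, every good cube of level $h\in[1,n]$ has at least $j-h$ votes.

Let $i\le\min\{j,n\}$. A good cube of level $i-1$ is the root or has a vote. We claim that the good cubes of level $a(i)$ are confirmed. This is clear if $a(i)=0$, so suppose $a(i)\ge1$.

- In the adaptive version, $j-a(i)\ge k+1$.
- In the static version, $j\ge m-f(m-1)$ and $a(i)\le a(m)\le m-1-2f(m-1)$. Thus $j-a(i)\ge f(m-1)+1$.

The claim follows. Hence all children of good cubes of level $i-1$ are eligible, and Lemma 2(b) completes the induction.

At least $m-f(m)$ of the first $m$ reports are true. So a good cube of level $h\le m-2f(m)$ then has at least $m-f(m)-h+1>f(m)$ votes. ∎

*Proof of Theorem 4.* Assume $\mathcal E$. A confirmed cube of level $h\ge1$ has a vote from a true report. By Lemma 2(a), it lies in $S(8r_h)$.

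By Lemma 3, the eligible cubes therefore cost at most $8H$ per level and batch, and at most $8B^2H$ in total. By Lemma 4, the confirmed cubes needed for filling and for the cleanup exist. Filling batch $m$ costs at most $8r_{a(m)}\lceil BH/r_{a(m)}\rceil\le16BH$. The cleanup costs at most $8r_nT\le16\Lambda$. ∎

### 3.2 Adaptive grids in Model F

Algorithm 1 always assumes that the adversary's whole budget could be supporting one bad cube. An adaptive grid can do better, because a long wait for agreement proves that part of the budget has been spent.

We use $J$ stages. Put $h_j=j(j+1)/2$ and $n=h_J$, and let $a(i)=h_{j-1}$ for $h_{j-1}<i\le h_j$. Since $\sum_j\kappa^j<\infty$, Lemma 1(b) gives
$$u_n\le\prod_{j\le J}(\theta+\kappa^j)\lesssim\theta^J.\tag{4}$$

Start from $\mathcal W_0=\{[0,1]^d\}$ and $\sigma_0=0$. Stage $j$ applies the Play and Voting Rules to levels $h_{j-1}+1,\dots,h_j$, with root family $\mathcal W_{j-1}$.

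After the $l$-th report of the stage, put $q_l=\sigma_{j-1}+pl$. Let $\mathcal W$ be the set of level-$h_j$ cubes with more than $q_l$ votes. The stage ends as soon as more than $q_l$ of its reports have reached level $h_j$ with all their level-$h_j$ survivors in $\mathcal W$. We then set
$$\mathcal W_j=\mathcal W,\qquad \sigma_j=q_l-(l-q_l-j)_+.\tag{5}$$
After stage $J$, the remaining pulls go to a cube of $\mathcal W_J$. If batch $B$ is reached earlier, it takes the remaining pulls arbitrarily. All roots after $\mathcal W_0$ have received votes, so Lemma 3 still holds.

*Proof of the upper bound in Theorem 2 for adaptive grids.* Assume $\mathcal E$. After $m$ reports, the *unspent budget* is $pm$ minus the number of false reports so far; it is nonnegative. We show by induction that $\mathcal W_j$ is valid, and that $\sigma_j$ is at least the unspent budget at the end of stage $j$.

By the induction hypothesis, at most $q_l$ of the first $l$ reports of stage $j$ are false. So each cube of $\mathcal W_j$ has a true vote, and $\mathcal W_j$ contains the survivors of some true report. By Lemma 2(a), $\mathcal W_j$ is valid.

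Suppose that more than $q_l+j-1$ of the first $l$ reports are true. By Lemma 2(c), more than $q_l$ of them reach level $h_j$ and vote for all good cubes of that level. Then $\mathcal W$ contains all these cubes, and hence the survivors of these reports. So the stage ends by its $l$-th report.

Consequently, if the stage lasts at least $l$ batches, at most $q_l+j$ of its first $l$ reports are true. At least $(l-q_l-j)_+$ are then false, so (5) bounds the unspent budget. This completes the induction.

At most $q_l$ of these reports are false, so $l\le2q_l+j$. The stage therefore has at most $(2\sigma_{j-1}+j)/(1-2p)$ batches.

As a function of $l$, the expression for $\sigma_j$ in (5) has slope $p$ up to $l=(\sigma_{j-1}+j)/(1-p)$, and slope $2p-1<0$ afterwards. Thus $\sigma_j\le(\sigma_{j-1}+pj)/(1-p)$, which gives $\sigma_j\le(1-p)^{-j}/p$. So the $J$ stages take at most $K(1-p)^{-J}$ batches, for a constant $K=K(p)$.

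Choose the largest $J$ with $K(1-p)^{-J}\le B-1$, or $J=0$ if there is none. Then (4) gives $u_n\lesssim B^{-1/\gamma}$. Each batch plays at most $J\le B$ levels, inside valid roots. By Lemma 3, the regret is at most $8B^2H+16\Lambda$. ∎

### 3.3 Independent failures

In Model I, the expected regret is affected by rare events on which most reports are false. We therefore keep checking each stage after the next one has begun.

Let $J=\lceil\log_{z+2}\log T\rceil$, and let $D$ be the least positive integer with $\kappa^D\le(\log T)^{-2}$. Take $n=JD$ and $a(i)=D\lfloor(i-1)/D\rfloor$, and write $\bar r_j=r_{jD}$.

By Lemma 1(b), $u_{jD}\le(\theta+\kappa^D)u_{(j-1)D}$. Hence $u_n=O(1/\log T)$. Since $\theta\le1/2$, we also have $2u_{jD}-u_{(j-1)D}\le2\kappa^D$. Substituting these into Definition 1 gives
$$\Lambda\lesssim T^{\rho_0},\qquad T\bar r_j^2/\bar r_{j-1}\lesssim\Lambda.\tag{6}$$

Put
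$$D'=1+\Big\lceil\frac D{I_p}\log\frac{1-p}p\Big\rceil,\qquad m_j=\Big\lceil\frac{\log(1/\bar r_j)}{I_p}\Big\rceil+jD',\qquad B=m_J+1.$$
Since $\bar r_J\ge\Lambda/T\ge T^{-1/(z+2)}$, this $B$ is within the bound of Theorem 3. Also $n\le B$, because $D'\ge D$. Let $i(m)$ be the largest $i\le J$ with $m_i\le m$.

The algorithm consists of $J$ *layers*, and starts from $\mathcal W_0=\{[0,1]^d\}$.

- Layer $j$ applies the two rules to levels $(j-1)D+1,\dots,jD$, with root family $\mathcal W_{j-1}$. It runs in all batches $m_{j-1}+1,\dots,B-1$, unless it is cancelled.
- After report $m_j$, we fix $\mathcal W_j$ as the set of level-$jD$ cubes that were survivors in more than half of the layer's reports.
- After each report $m\ge m_j$, let $\mathcal M_{j,m}$ be the set of level-$jD$ cubes with votes from more than half of the layer's reports so far. If $\mathcal W_j$ is empty or $\mathcal W_j\not\subset\mathcal M_{j,m}$, all deeper layers are cancelled permanently.
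- Batch $m+1<B$ is filled up to length $\lceil BH/\bar r_{i(m)}\rceil$, and batch $B$ consists of filling only. The filling arm is taken from $\mathcal M_{j,m}$, for the deepest uncancelled layer $j$ with $m_j\le m$. If that set is empty, it is taken from $\mathcal W_{j-1}$. For $m<m_1$ it is arbitrary.

Survivors receive votes, so Lemma 3 applies and all eligible cubes fit. The grid is static. Every batch $m+1$, including the last, has length at most $2BH/\bar r_{i(m)}$.

*Proof of the upper bound in Theorem 3.* For $m_j\le m\le m_J$, let $F_{j,m}$ be the event that at least $(m-m_{j-1})/2-D$ of the reports $m_{j-1}+1,\dots,m$ are exposed. Apply Markov's inequality to $\frac{1-p}p$ raised to the number of exposures. This gives
$$\mathbb P(F_{j,m})\le\Big(\frac{1-p}p\Big)^De^{-I_p(m-m_{j-1})}\le\frac{\bar r_{i(m)}}{\bar r_{j-1}}\le\frac{\bar r_j}{\bar r_{j-1}}.\tag{7}$$

Assume $\mathcal E$. Suppose layer $j$ is running with valid roots and $F_{j,m}$ does not occur. By Lemma 2, $\mathcal M_{j,m}$ contains all good cubes of level $jD$ and lies in $S(8\bar r_j)$. If $m=m_j$, the same lemma shows that $\mathcal W_j$ is valid and consists of good cubes.

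Let $j$ be the least index for which some $F_{j,m}$ occurs. Then layers $1,\dots,j$ have valid roots and are never cancelled. Their plays, together with the filling in the first $m_j$ batches, cost $O(B^2H)$ as in Theorem 4. If there is no such $j$, this bound covers all pulls.

Every other pull belongs to a batch $m+1$ with $m\ge m_j$. It lies in a cube of $\mathcal W_{j-1}$, so its gap is at most $8\bar r_{j-1}$. Unless $F_{j,m}$ occurs, it also lies in a cube of $\mathcal M_{j,m}$, and its gap is at most $8\bar r_j$. By (6) and (7), the expected cost of these pulls is at most
$$\sum_{j\le J}\ \sum_{m=m_j}^{m_J}\mathbb P(F_{j,m})\Big(8\bar r_{j-1}\frac{2BH}{\bar r_{i(m)}}+8\bar r_jT\Big)\lesssim JB^2H\lesssim T^{\rho_0}\log^5T.\qquad∎$$

## 4 Lower Bounds

In Model K or F, call a set of batch indices *admissible* if the adversary may falsify all those reports. Call it *splittable* if it is a disjoint union of two admissible sets. Write $(h,m)=\{h+1,\dots,m-1\}$. Both models are covered by the next theorem.

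**Theorem 5.** *Let $a$ be a delay function, let $0\le n<B$, and suppose that $(n,B)$ is splittable. If $(a(i),i)$ is admissible for all $i\le n$, then $\mathcal R(T,B)\gtrsim B^{-5}T^{\rho(u_n)}$ for adaptive grids. If these sets are only splittable, the same bound holds for static grids.*

The proof follows a random path in a tree of cubes, and shows that the player falls behind along it. A fresh random shift inside each cube forces the player to spread its pulls. The threat of false reports keeps its batches short.

### 4.1 Construction of the instances

**Lemma 5.** *There are constants $b\ge2$ and $C_0$, depending only on $d$ and $z$, and a random tree of nested cubes with root $[0,1)^d$, as follows. The tree determines a function $\mu$ and, for each of its cubes $Q$, three functions $\mu_Q^0,\mu_Q^1,\mu_Q^2$. Write $\ell$ for the edge of $Q$.*

*(a) There are at least $b^{zh}$ cubes of depth $h$. They are disjoint, have edge $b^{-h}$, and all have the same number of children.*

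*(b) $|\mu_Q^v-\mu|\le\ell\,\mathbf 1_Q$ for $v=0,1,2$.*

*(c) If $C_z\ge C_0$, then $\mu_Q^1,\mu_Q^2\in\mathcal F$. There are disjoint sets $U_1,U_2\subset Q$ such that, under $\mu_Q^v$, every arm outside $U_v$ has gap at least $\ell/8$.*

*(d) Descend from the root by choosing uniformly random children. Let $Q\supset Q'$ be the cubes met at two given depths, with edges $\ell\ge\ell'$. Then for every $x$,*
$$\mathbb P(x\in Q'\mid Q,\mu_Q^0)\le(4\ell'/\ell)^d\,\mathbf 1_Q(x).$$

*Proof.* Suppose first that $z<d$. Choose an integer $g\ge1$ such that $b=4g$ satisfies $\lceil b^z\rceil\le g^d$. Put $K_0=1$ and $K_{h+1}=M_hK_h$, where $M_h$ is the least positive integer with $M_hK_h\ge b^{z(h+1)}$. By induction, $b^{zh}\le K_h\le2b^{zh}$ and $M_h\le g^d$.

For a cube $Q=y+[0,\ell)^d$ of depth $h$, draw an independent shift $\xi_Q$ uniformly from $[\ell/4,\ell/2]^d$. Split $y+\xi_Q+[0,\ell/4)^d$ into $g^d$ equal cubes. The first $M_h$ of them, in a fixed order, are the children of $Q$. This gives (a).

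Define
$$\phi_Q(x)=\tfrac14\min\{\operatorname{dist}(x,\mathbb R^d\setminus Q),\ \ell/4\},\qquad \mu=\sum_Q\phi_Q.$$
Note that $\phi_Q=\ell/16$ on the children of $Q$. Obtain $\mu_Q^0$ from $\mu$ by deleting the terms of $Q$ and of its descendants. Let $U_1=y+[0,\ell/2)^d$ and $U_2=y+[\ell/2,\ell)^d$, and put
$$\mu_Q^v=\mu_Q^0+\operatorname{dist}(\cdot,\mathbb R^d\setminus U_v)\qquad(v=1,2).$$

Each of these functions is built by repeatedly adding a $1$-Lipschitz function supported on a cube where the sum so far is constant. Such a step preserves the Lipschitz bound, as one sees by cutting a segment where it enters and leaves the cube. The sums converge uniformly, so all the functions are $1$-Lipschitz.

Let $c_h=\frac1{16}\sum_{j<h}b^{-j}$. Then $\max\mu=c_\infty$, and $\mu\le c_h$ outside the cubes of depth $h$. Also
$$b^{-h}/16\le c_\infty-c_h\le b^{-h}/8.$$
If $Q$ has depth $h$, then $\mu_Q^0=c_h$ on $Q$, which gives (b). The maximum of $\mu_Q^v$ is $c_h+\ell/4$. Outside $U_v$, this function is at most $c_\infty\le c_h+\ell/8$. This gives the gap in (c).

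It remains to bound the zooming numbers. For $r<1/16$, let $h$ be the largest integer with $b^{-h}>16r$. The set $S(r)$ of $\mu$ lies in the cubes of depth $h$, so its volume is at most $2(16br)^{d-z}$. This bound is trivial for $r\ge1/16$.

For $\mu_Q^v$, the set $S(r)$ is a cube of edge $2r$ if $r<\ell/8$. Otherwise it lies in the union of $Q$ and the set $S(r)$ of $\mu$, and $Q$ has volume at most $(8r)^{d-z}$. In both cases its volume is at most $3(16br)^{d-z}$. Since $N_r\le r^{-d}\operatorname{vol}S(16r)$, we may take $C_0=3(256b)^{d-z}$.

Claim (d) is trivial if $\ell'=\ell$. Otherwise, condition on the choices of children and on all shifts except $\xi_Q$. This fixes $Q$ and $\mu_Q^0$, and makes $Q'$ a fixed cube translated by $\xi_Q$. The density of $\xi_Q$ is at most $(4/\ell)^d$, and (d) follows.

If $z=d$, take $b=2$, the full dyadic tree and $\mu=\mu_Q^0=0$. Define $\mu_Q^1,\mu_Q^2$ as above. Then (a)–(c) are immediate, and (d) holds because $Q'$ is a uniformly random dyadic subcube of $Q$. ∎

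### 4.2 Hiding a peak behind false reports

Fix a policy whose worst-case expected regret is at most $\bar R$, and fix $\delta>0$. Let $\nu_m(Q)$ be the number of pulls in $Q$ during the first $m$ batches.

A report is *generated from* a function $g$ if its entries are $g(x_t)+\epsilon_t$. An adversary can produce such a report by shifting the true rewards. Let $\mathbb P_g$ be the law of the run when all reports are generated from $g$.

**Lemma 6.** *Let $0\le h<m\le B$. Let $P$ and $P'$ be the laws of two runs in which report $j$ is generated from $g_j$ and $g_j'$ respectively. Suppose that $|g_j-g_j'|\le\ell\,\mathbf 1_Q$ for $j\le h$, and that $g_j=g_j'$ for $j\in(h,m)$. Let $E\subset\{\nu_h(Q)\le\delta^2\ell^{-2}\}$ be determined by the lengths and arms of the first $m$ batches. Then $|P(E)-P'(E)|\le\delta/2$.*

*Proof.* Define a third run, with law $P''$. It uses $g_j'$ for the first $\lfloor\delta^2\ell^{-2}\rfloor$ pulls in $Q$ made in batches $j\le h$, and $g_j$ for all other pulls.

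Couple it to the second run through the seed and the noise. If $\nu_h(Q)\le\delta^2\ell^{-2}$ in either run, then the two have the same first $m$ batches. So $P''(E)=P'(E)$. By the chain rule, $D_{KL}(P\|P'')\le\delta^2/2$. Pinsker's inequality finishes the proof. ∎

The next lemma says that a player who has not examined $Q$ by batch $h$ cannot have made many pulls by batch $m$, whatever it was told in between.

**Lemma 7.** *Fix the tree, one of its cubes $Q$ of edge $\ell$, and $0\le h<m\le B$. Suppose that either*

*(i) $(h,m)$ is admissible, or*

*(ii) $(h,m)$ is splittable and $t_m$ does not depend on the reports.*

*Then for every $\tau>0$,*
$$\mathbb P_\mu\big(\nu_h(Q)\le\delta^2\ell^{-2},\ t_m\ge\tau\big)\le\delta+\frac{32\bar R}{\tau\ell}.$$

*Proof.* Call the event $E$, and put $E^v=E\cap\{\nu_m(U_v)\le t_m/2\}$. Since $U_1$ and $U_2$ are disjoint, $E=E^1\cup E^2$.

We define a reference law $P^0$. In case (i), let $P^0=\mathbb P_\mu$. In case (ii), split $(h,m)$ into admissible sets $Y_1$ and $Y_2$. Generate the reports in $Y_1$ from $\mu_Q^2$, those in $Y_2$ from $\mu_Q^1$, and all others from $\mu$. In this case $E$ depends only on the seed and the first $h$ reports. So $P^0(E)=\mathbb P_\mu(E)$ in both cases.

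For $v=1,2$, let $P^v$ generate the reports in $(h,m)$ as $P^0$ does, and all others from $\mu_Q^v$. This is a legal run on the instance $\mu_Q^v$. Its false reports lie in $(h,m)$ in case (i), and in $Y_v$ in case (ii).

On $E^v$, this run has regret at least $\tau\ell/16$. Hence $P^v(E^v)\le16\bar R/(\tau\ell)$. By Lemma 6, $P^0(E^v)\le P^v(E^v)+\delta/2$. Summing over $v$ proves the lemma. ∎

### 4.3 Proofs of the lower bounds

*Proof of Theorem 5.* Take $\Lambda$ and $s_i$ from Definition 1, and put
$$\delta=\frac1{8B},\qquad \bar R=\frac{\delta^5\Lambda}{64\cdot4^db^{d+1}}.$$
Suppose that some policy has worst-case expected regret at most $\bar R$.

Let $\ell_i$ be the power of $b$ in $(s_i/b,s_i]$. By (3),
$$\ell_i^{\,d+2}\,\ell_{i-1}^{\,z-d}\,\ell_{a(i)}^{-1}\le b^{d+1}/\Lambda,\qquad T\ell_n\ge\Lambda/b.\tag{8}$$

Draw the tree and a uniformly random path in it, and let $Q_i$ be the cube of edge $\ell_i$ on the path. Run the policy with all reports generated from $\mu$, and write $\mathbb P$ for the joint law. Define
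$$E_i=\{\nu_i(Q_i)\le\delta^2\ell_i^{-2}\},\qquad \tau_i=\frac{32\bar R}{\delta\,\ell_{a(i)}},\qquad \tau_i'=\frac{\tau_i\,\ell_{i-1}^{\,z}}{\delta}.$$
The event $E_0$ always holds. For $1\le i\le n$, we bound the probabilities of three events.

*The first $i$ batches are too long.* Apply Lemma 7 for each fixed tree and path, with $Q=Q_{a(i)}$, $h=a(i)$ and $m=i$. This gives
$$\mathbb P(E_{a(i)},\ t_i\ge\tau_i)\le2\delta.\tag{9}$$

*Too many pulls fall in $Q_{i-1}$.* Given the tree and the whole run, $Q_{i-1}$ is uniform among at least $\ell_{i-1}^{-z}$ disjoint cubes. By Markov's inequality,
$$\mathbb P\big(t_i<\tau_i,\ \nu_i(Q_{i-1})>\tau_i'\big)\le\delta.\tag{10}$$

*The pulls in $Q_{i-1}$ concentrate on $Q_i$.* Let
$$G=E_{i-1}\cap\{\nu_i(Q_{i-1})\le\tau_i'\}\cap E_i^c.$$
Let $\mathbb P'$ be the joint law when the reports are generated from $\mu^0_{Q_{i-1}}$ instead of $\mu$. Lemma 6, applied for each tree and path with $h=i-1$ and $m=i$, gives $\mathbb P(G)\le\mathbb P'(G)+\delta/2$.

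Under $\mathbb P'$, the run is independent of $Q_i$ given $Q_{i-1}$ and $\mu^0_{Q_{i-1}}$. By Lemma 5(d), the conditional expectation of $\nu_i(Q_i)$ given these and the run is at most $(4\ell_i/\ell_{i-1})^d\,\nu_i(Q_{i-1})$. Markov's inequality and (8) now give
$$\mathbb P(G)\le\frac\delta2+\tau_i'\Big(\frac{4\ell_i}{\ell_{i-1}}\Big)^d\frac{\ell_i^2}{\delta^2}\le\frac\delta2+\frac{32\cdot4^db^{d+1}\bar R}{\delta^4\Lambda}=\delta.\tag{11}$$

If $E_0,\dots,E_{i-1}$ hold and $E_i$ fails, then one of the events in (9)–(11) occurs. Therefore $\mathbb P(E_n)\ge1-4\delta n\ge1/2$.

On the other hand, $t_B=T$ for every policy, and $(n,B)$ is splittable. Apply Lemma 7(ii) with $Q=Q_n$, $h=n$, $m=B$ and $\tau=T$. Together with (8), it gives
$$\mathbb P(E_n)\le\delta+32b\bar R/\Lambda\le2\delta\le1/4.$$
This is a contradiction. ∎

*Proof of the lower bound in Theorem 1.* Sets of size at most $k$ are admissible, and sets of size at most $2k$ are splittable. Apply Theorem 5 with $n=(B-2k-1)_+$ and $a(i)=(i-k'-1)_+$. ∎

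*Proof of the lower bound in Theorem 2.* Take $n=B-1$, so that $(n,B)$ is empty.

For adaptive grids, take $a(i)=\lceil(1-p)(i-1)\rceil$. Every $m\in(a(i),i)$ satisfies $m-a(i)\le pm$, so this set is admissible.

For static grids, take $a(i)=\min\{i-1,\ \lceil(1-2p)(i-1)\rceil+1\}$. Split $(a(i),i)$ into its even and its odd elements. For $m\in(a(i),i)$, each part has at most $(m-a(i)+1)/2\le pm$ elements up to $m$. So the set is splittable.

Theorem 5 and Lemma 1(d) give the result in both cases. ∎

*Proof of the lower bound in Theorem 3.* By adding an empty batch, we may assume that $B$ is even. Take the instances $\mu_Q^1$ and $\mu_Q^2$ for the root $Q$. At every arm, their two gaps sum to at least $1/8$.

Under either instance, let the adversary generate each exposed report from the other one. Given the sequence of generating functions, the arms have the same law under both instances. A sequence that uses each function $B/2$ times has probability $(p(1-p))^{B/2}$ under both. So the two expected regrets sum to at least
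$$\frac T8\binom B{B/2}(p(1-p))^{B/2}\ge\frac{Te^{-I_pB}}{8(B+1)}.\qquad∎$$

## 5 Conclusion

We determined how many batches Lipschitz bandits need when reports may be false. The order $\log\log T$ survives a bounded number of false reports, with a leading constant given by (1). A constant fraction of false reports raises it to an explicit power of $\log T$, which depends on whether the grid is adaptive. Independent failures raise it to $\log T$. We have not optimized the logarithmic factors in the regret. It also remains open how many batches Model I requires if the regret need only be small with high constant probability.

## Appendix A. Proof of Lemma 1

The recursion can be written as $u_i=\kappa u_{i-1}+(1-\kappa)\theta u_{a(i)}$.

(a) Positivity is clear, and $u_1<u_0$. If $u_0\ge\dots\ge u_i$, then $u_{a(i+1)}\le u_{a(i)}$, and so $u_{i+1}\le u_i$. Substituting $u_{i-1}\ge u_i$ into the recursion gives $u_i\ge\theta u_{a(i)}$.

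(b) For $i>m$ we have $u_i\le\kappa u_{i-1}+(1-\kappa)\theta u_h$. Hence $u_{m+j}\le\kappa^ju_m+\theta u_h$. Also $u_m\le u_h$, since $h\le a(m+1)\le m$.

(c) The function $(d-z)\lambda^{-1}+\lambda^{-k-1}$ decreases from $\infty$ to $d-z+1<d+2$ on $(0,1]$. So $\lambda_k$ exists and is unique. Put $u_i=1$ for $-k\le i\le0$. The claimed bounds hold on this range. All three sequences satisfy the same linear recursion with nonnegative coefficients, so the bounds persist.

(d) Let $i_0=3/(1-\alpha)$. Then $a(i)-i_0\le\alpha(i-i_0)$ and $a(i)<i$. So iterating $a$ from $i$ reaches $0$ within $\log(i+1)/\log(1/\alpha)+O(1)$ steps. Part (a) gives the lower bound.

For the upper bound, put $h_0=0$ and $h_j=\lceil(h_{j-1}+3)/\alpha\rceil+j$. Then $h_j=O(\alpha^{-j})$. By (b), $u_{h_j}\le\prod_{l\le j}(\theta+\kappa^l)=O(\theta^j)$. Monotonicity extends the bound to all $i$. ∎

## Appendix B. Proof of Corollary 1

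We use two facts: $\rho(u)-\rho_0\asymp u$ on $[0,1]$, and $T^{x/L_T}=(\log T)^x$.

In Model K, Theorem 1 and Lemma 1(c) show that the regret exponent exceeds $\rho_0$ by $\Theta(\lambda_{k'}^B)$. In Model F, the excess is $\Theta(B^{-1/\gamma})$. For $B=O(\log L_T)$ and $B=O(L_T^\gamma)$ respectively, the factors $B^3\log T$ and $B^5$ are at most a fixed power of $\log T$.

Hence the target is met when the excess is at most $1/L_T$. It is missed when the excess is at least $A'/L_T$, for a large enough constant $A'$. Solving for $B$ gives the first two rows of Table 1. The third row follows directly from Theorem 3.

To prove (2), put $s=1/\omega_k$. Equation (1) becomes
$$(d-z)(e^s-1)+(e^{(k+1)s}-1)=z+1.$$
If $z=d$, then $s=\log(z+2)/(k+1)$, and (2) holds. Otherwise, the two terms equal $z+1$ at
$$s'=\log\frac{d+1}{d-z}\qquad\text{and}\qquad s''=\frac{\log(z+2)}{k+1}$$
respectively. Both terms are increasing and vanish at $0$, so $s\le\min\{s',s''\}$. Both are convex, so $1\le s/s'+s/s''$. Finally, $\frac{z+1}{d+1}\le s'\le\frac{z+1}{d-z}$, and (2) follows. ∎
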